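# Worst-Case Lower Bounds for Reproducing the Successive-Cancellation Decisions of Polar Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a polar code of length $N$ designed for a fixed error probability, simplified successive-cancellation (SSC) decoding with $P$ processing elements has latency $O(N^{1-1/\mu}+\frac NP\log_2\log_2\frac NP)$, where $\mu$ is the scaling exponent. This paper proves that the $N\log_2\log_2N$ operations behind the second term are necessary in the worst case. The bounds apply to deterministic decoders that return the successive-cancellation (SC) estimate on every real input, even when all bit-level processing is free.

Under the exact update rule, any such decoder built from arithmetic operations and sign tests on the likelihood ratios needs $\Omega(N\log_2\log_2N)$ operations. Under the min-sum rule, any such decoder that branches on linear tests needs $(1-o(1))N\log_2\log_2N$ tests, which SSC attains. In these models, SSC therefore has order-optimal worst-case latency for all $P\le N^{1/\mu}$. At a fixed positive rate below the capacity $I(W)$, the two optimal costs become $\Theta(N\log_2N)$ and $(I(W)/2+o(1))N\log_2N$.

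## I. Introduction

Polar codes achieve the capacity of every binary memoryless symmetric (BMS) channel under SC decoding, which takes $O(N\log N)$ operations [1]. (Logarithms are to base 2.) The SSC decoder [2] obtains the same estimate faster by skipping the constituent codes of rate 0 and rate 1. At a fixed error probability, its fully-parallel latency is $O(N^{1-1/\mu})$ [3]. Hashemi, Mondelli, Fazeli, Vardy, Cioffi, and Goldsmith [4] showed that, with $P$ processing elements (PEs), its latency is at most

$$O\big(N^{1-1/\mu}\big)+(2+o(1))\frac NP\log\log\frac NP. \tag{1}$$

Log-logarithmic complexity per bit had earlier been obtained for a pruned variant of polar codes [5].

Other accelerations aim to preserve the SC estimate as well, including further special nodes [6], look-ahead [7], and speculation [8]. It is natural to ask how much such methods can gain. Rigorous lower bounds were posed as a problem in [3], and [4] supports the tightness of (1) numerically. The closest lower bounds known to us fix the algorithm: [9] treats circuits that implement Arıkan's decoding graph, and [10] treats the SC procedure for monotone chain polar codes. We know of no superlinear bound that assumes only the input-output behavior of SC decoding. Counting outputs cannot give one, since there are at most $2^N$ of them.

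This paper proves such bounds for codes of rate bounded away from zero and design error probability $p_e$. Under the exact update rule, reproducing the SC estimate takes

$$\Theta\Big(N\log\log\frac N{p_e}\Big)$$

arithmetic operations and sign tests. Thus both the $N\log\log N$ of [4] and, at fixed rate, the $N\log N$ of [1] are optimal. Under the min-sum rule, we determine the optimal number of linear tests in both regimes, including the leading constant. All the bounds are for the worst case over real inputs. They do not cover quantized inputs, average cost, or decoders that only match the SC error probability.

The proofs draw on several earlier ideas. The min-sum bound uses the face-counting method of Yao and Rivest [11]. The exact-rule bound is a degree bound in the tradition of Baur and Strassen [12] and Ben-Or [13], and the invariant it uses is essentially the Euclidean distance degree [14] of a corner of a decision region. Degrees of boundaries were used in a similar way to bound the size of semidefinite lifts [15], [16]. The main work here is to find sufficiently complicated corners in the SC decision region of a prescribed polar code.

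Section II fixes the notation and the cost models. Section III states and proves the lower bounds, and Section IV summarizes them. Three lemmas are proved in the Appendix.

## II. Polar Coding Preliminaries

### A. Polar Codes

Let $N=2^n$, and let $W$ be a BMS channel with $0<I(W)<1$. A node of the decoding tree is a binary word $x$ with $|x|\le n$. Its children are $x0$ and $x1$, and its *length* is $2^{n-|x|}$. Let $Z_x$ be the Bhattacharyya parameter of its synthetic channel. Then (see [4, Sec. II])

$$Z_x\sqrt{2-Z_x^2}\le Z_{x0}\le 2Z_x-Z_x^2,\qquad Z_{x1}=Z_x^2. \tag{2}$$

For $\zeta_x=-\log Z_x$, this gives

$$\zeta_{x1}=2\zeta_x,\qquad \zeta_x-1\le\zeta_{x0}\le\zeta_x,\qquad \zeta_{x0}\le\zeta_x-0.4\ \text{ if }\zeta_x\ge1. \tag{3}$$

**Definition 1 (Code construction [4]):** For $p_e\in(0,1)$, put $\xi=\log(N/p_e)$ and $\ell=\log\xi$. The code $\mathcal C_{\rm polar}(p_e,W,N)$ has information set $\mathcal A=\{p\in\{0,1\}^n:\zeta_p>\xi\}$. The other leaves are frozen to zero.

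We use the standard *partial order* [17], [18]: $\zeta_x$ does not decrease when a 0 of $x$ is changed to 1, or when a 1 is exchanged with an earlier 0. A node is *Rate-0* if all its leaves are frozen, *Rate-1* if none is, and *mixed* otherwise. A mixed node is a *single parity-check* (SPC) node if only its leftmost leaf is frozen.

### B. Successive-Cancellation Decoding

Let $a$ be the vector of channel log-likelihood ratios (LLRs), indexed by $\{0,1\}^n$. As long as all decisions are zero, node $x$ receives the message vector $a^x$ given by $a^\emptyset=a$ and

$$a^{x0}_q=f(a^x_{0q},a^x_{1q}),\qquad a^{x1}_q=g(a^x_{0q},a^x_{1q}). \tag{4}$$

Here $g(\alpha,\beta)=\alpha+\beta$. The *exact rule* has $f(\alpha,\beta)=2\operatorname{arctanh}(\tanh\frac\alpha2\tanh\frac\beta2)$. The *min-sum rule* has $f(\alpha,\beta)=\operatorname{sgn}(\alpha\beta)\min(|\alpha|,|\beta|)$.

**Definition 2 (SC equivalence):** A decoder is *SC-equivalent* for a given rule if, on every $a\in\mathbb R^N$, it returns the SC estimate for some resolution of ties.

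Let $\mathcal D$ be the set of inputs on which such a decoder returns the all-zero word. The only property we use is

$$\{a:a^p>0\ \ \forall p\in\mathcal A\}\ \subseteq\ \mathcal D\ \subseteq\ \{a:a^p\ge0\ \ \forall p\in\mathcal A\}. \tag{5}$$

Both rules extend continuously to LLRs in $(-\infty,\infty]$. Hence (5) also holds for the closure $\overline{\mathcal D}$ in $(-\infty,\infty]^N$.

**Definition 3 (Cost models):** An *arithmetic decoder* is a finite computation tree with inputs $\tanh(a_p/2)$. Each step applies one of $+,-,\times,\div$ to inputs, real constants, or earlier results, and may branch on the sign of the result. A *linear decoder* is a finite tree in which each step branches on the sign of an arbitrary affine function of $a$. In both models the leaves carry the outputs, and the *cost* is the depth of the tree.

Partial sums, control logic, and tables indexed by earlier test outcomes are free in both models. In *tanh coordinates* $\tanh(\cdot/2)$, the exact rule reads

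$$f(\alpha,\beta)=\alpha\beta,\qquad g(\alpha,\beta)=\frac{\alpha+\beta}{1+\alpha\beta}. \tag{6}$$

An arithmetic decoder can therefore evaluate $f$, or add, negate, or compare LLRs, in $O(1)$ steps. Supplying likelihood ratios as inputs changes the cost by $O(N)$. If each of $P$ PEs executes one step per time unit, a lower bound $T$ on the cost gives a lower bound $T/P$ on the worst-case latency.

### C. Simplified Successive-Cancellation Decoding

SSC decoding updates messages only at mixed nodes and is SC-equivalent. Its fully-serial latency $\mathcal L_1$ is the total length of the mixed nodes. As an arithmetic decoder it has cost $O(N+\mathcal L_1)$.

Under the min-sum rule it is a linear decoder of cost at most $N+\mathcal L_1/2$. Indeed, once the signs of $\alpha$ and $\beta$ are known, one comparison of $|\alpha|$ with $|\beta|$ determines $f(\alpha,\beta)$ and the signs of $\beta\pm\alpha$.

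**Lemma 1 (Cost of SSC):** For any $p_e=p_e(N)$, we have $\mathcal L_1\le(2+o(1))N\ell$. If $\ell/\log n\to\infty$, then $\mathcal L_1\le(2I(W)+o(1))N\ell$.

For fixed $p_e$, this is the case $P=1$ of (1).

## III. Lower Bounds for SC-Equivalent Decoders

Fix a BMS channel $W$ with $0<I(W)<1$. Consider codes $\mathcal C_{\rm polar}(p_e,W,N)$ whose rates are bounded away from zero, where $p_e$ may depend on $N$. Set $\kappa=1$ if $p_e$ is fixed, and $\kappa=I(W)$ otherwise.

**Theorem 1 (Exact rule):** There is an absolute constant $c_0>0$ such that, for these codes and all large $N$, every arithmetic decoder that is SC-equivalent for the exact rule has cost at least

$$c_0\,\kappa\,N\log\log\frac N{p_e}.$$

**Theorem 2 (Min-sum rule):** For these codes, every linear decoder that is SC-equivalent for the min-sum rule has cost at least

$$(\kappa-o(1))\,N\log\log\frac N{p_e}.$$

Together with Lemma 1, the theorems give the following optimal costs, all attained by SSC.

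| Regime | Exact rule, arithmetic cost | Min-sum rule, linear tests |
|---|---|---|
| $p_e$ fixed | $\Theta(N\log\log N)$ | $(1+o(1))N\log\log N$ |
| $p_e=2^{-N^\beta}$, $0<\beta<\frac12$ | $\Theta(N\log N)$ | $(\beta I(W)+o(1))N\log N$ |
| Rate $\to R\in(0,I(W))$ | $\Theta(N\log N)$ | $(\frac12I(W)+o(1))N\log N$ |

The last row uses $\ell=(\frac12+o(1))n$, which follows from [19].

For fixed $p_e$ and $P\le N^{1/\mu}$, the bound (1) is $(2+o(1))\frac NP\log\log N$. In this range, an SC-equivalent decoder can improve on it by at most a constant factor under the exact rule, and by at most a factor $2+o(1)$ under the min-sum rule. Moreover, in either model, latency $O(N^{1-1/\mu})$ requires $P=\Omega(N^{1/\mu}\log\log N)$.

Both proofs start from the fact that a *butterfly* $(\alpha,\beta)\mapsto(f(\alpha,\beta),g(\alpha,\beta))$ forgets the order of its arguments. A network of $B$ butterflies can thus have $2^B$ inputs with the same output. A decoder does not reveal its messages, but SPC nodes can be made to compare them with thresholds of our choice. The $2^B$ preimages then appear in the geometry of $\mathcal D$.

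Order $\{0,1\}^k$ bitwise. Call $S\subseteq\{0,1\}^k$ *convex* if its complement is the disjoint union of a down-set $O$ and an up-set $U$. Let $E(S)$ be the number of hypercube edges inside $S$. For $y\in\mathbb R^S$, let $\hat y$ be its extension by the LLR $0$ on $O$ and the LLR $\infty$ on $U$.

View (4) as an in-place computation whose $i$th stage applies a butterfly to each edge in direction $i$. An edge not inside $S$ has its lower end in $O$ or its upper end in $U$. A butterfly fixes the pairs $(0,\beta)$ and $(\alpha,\infty)$. Hence the $k$ stages act as

$$\hat y\ \longmapsto\ \widehat{\Lambda(y)}, \tag{7}$$

where $\Lambda:\mathbb R^S\to\mathbb R^S$ is a composition of $E(S)$ butterflies. In a vector of length $N$, the first $k$ stages act separately on each *block*, that is, each set of positions sharing their last $n-k$ bits.

**Definition 4 (Rich set):** Let $s\ge3$ and $k+2s\le n$. A convex set $S\subseteq\{0,1\}^k$ is *$s$-rich* if every node $v\rho$, with $v\in S$ and $\rho\in\{0,1\}^s$, has an SPC descendant of length $2^s$. Put $B(S)=2^{n-k}E(S)$.

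The next two lemmas are proved in the Appendix.

**Lemma 2 (Polar codes have large rich sets):** Fix $\epsilon\in(0,1)$ and $s\ge3$. For large $N$, the codes above have an $s$-rich set with $B(S)\ge(1-\epsilon/2-o(1))\kappa N\ell$.

**Lemma 3 (Many preimages):** For every convex $S$ and either rule, there is $\theta\in(0,\infty)^S$ such that $\Lambda(z)=\theta$ has a positive solution $z$ and the following holds.

1. Under the min-sum rule, $\Lambda(y)=\theta$ has $2^{E(S)}$ positive solutions near each of which $\Lambda$ is linear and invertible.
2. Under the exact rule, $\Lambda(y)=-\theta$ has exactly $2^{E(S)}$ solutions, and $\Lambda$ is a local homeomorphism at each.

We now describe the thresholds. Let $X$ be a set of SPC nodes of length $2^s$, where $s\ge1$. Then $X$ is an antichain. Indeed, if $x<x'$ were both in $X$, the partial order and $x0^{s-1}1\in\mathcal A$ would give $x'0^s\in\mathcal A$.

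For $c\in(0,\infty)^X$, say that an input $a$ *has thresholds $c$* if, for all $w\in\{0,1\}^{n-s}$,

$$a_{w0^s}=\begin{cases}-c_w,&w\in X,\\ 0,&w<x\text{ for some }x\in X,\\ \infty,&\text{otherwise,}\end{cases}$$

and all its other entries lie in $[0,\infty]$.

**Lemma 4 (Threshold tests):** Let $\mathcal D$ be any set satisfying (5), and suppose that $s=1$ or that the rule is min-sum. Let $a$ have thresholds $c$, with $a^x_j>0$ for all $x\in X$ and $j\ne0^s$. Then

$$a\in\overline{\mathcal D}\iff a^x_j\ge c_x\ \text{ for all }x\in X,\ j\ne0^s. \tag{8}$$

Under the min-sum rule, suppose the finite entries of $a$ are at most $C$ in absolute value. Then (8) remains true if, on the left side, every $\infty$ in $a$ is replaced by $H=2N(C+1)$.

*Proof:* An antichain is convex and contains no edges. By (7), each node $w$ at depth $n-s$ receives $a_{w0^s}$ unchanged in position $0^s$. Its other entries do not depend on $c$ and are nondecreasing in the remaining inputs.

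Consider an SPC node that receives $-\gamma<0$ in position $0^s$ and positive entries elsewhere. We claim that:

- (i) if all the positive entries exceed $\gamma$, every information leaf gets a positive message;
- (ii) if one of them is less than $\gamma$, some information leaf gets a negative message.

For $s=1$ this is immediate. For $s>1$ and the min-sum rule, let $\beta$ be the entry paired with $-\gamma$. If $\beta<\gamma$, the right child has one negative entry and all others positive. Its leftmost leaf, an information leaf, is then negative. If $\beta\ge\gamma$, the left child is an SPC node receiving $-\gamma$ and the minima of the other pairs. If $\beta>\gamma$, the right child is also entirely positive. Both claims follow by induction.

Claim (ii) gives the forward implication in (8). For the converse, decrease each $c_x$ by a small $\delta\in(0,1)$, and add $\delta$ to each finite entry $a_{wj}$ with $j\neq0^s$. Claim (i) now applies at every node of $X$. Any other node $w$ at depth $n-s$ receives only positive entries, except for a zero in position $0^s$ when $w<x\in X$. That zero reaches only the leaf $w0^s$, which is frozen because $x0^s$ is. The perturbed input therefore lies in $\overline{\mathcal D}$. Now let $\delta\to0$.

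For the last assertion, replace $\infty$ by $H$ in $a$ or in a perturbed input. By induction on the depth $i$, the finite messages are unchanged and at most $2^i(C+1)$ in absolute value, while the infinite ones become at least $H-(2^i-1)(C+1)$. All leaf signs are thus preserved, and the argument above used only these signs. ∎

Finally, we need the degree bound for quantifier elimination of Basu, Pollack, and Roy [20], [21, Thm. 14.16].

**Lemma 5 (Quantifier elimination):** Let $F$ be a Boolean combination of sign conditions on real polynomials of degree at most 2. The formula $\forall\epsilon\in\mathbb R\ \exists r\in\mathbb R^M\ F(\epsilon,r,u)$ is equivalent to a quantifier-free formula in $u$ whose polynomials have degree at most $2^{C_1M}$. The constant $C_1$ is absolute. In particular, it does not depend on the number of polynomials or of free variables.

We prove Theorem 2 first, since it is the more elementary.

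*Proof of Theorem 2:* Let $S$ be $s$-rich, and take $\theta$ and $z$ from Lemma 3. For each $v\in S$, choose an SPC node $x_v=v0^s\pi_v$ of length $2^s$. Give it the threshold $c_{x_v}=2^{\operatorname{wt}(\pi_v)}\theta_v$, where wt is the Hamming weight.

Write positions as $v\rho bj$, with $|v|=k$, $|\rho|=|j|=s$, and $|b|=n-k-2s$. The positions with $j=0^s$ hold the thresholds. For $j\ne0^s$, the block $\rho bj$ holds $\hat z$ if $\rho=0^s$, and a variable vector $\hat y_{\rho bj}$ otherwise. The number of variable blocks is

$$V=(1-2^{-s})^2\,2^{n-k}.$$

Let $y$ collect their $m=V|S|\le N$ variables. Restrict $y$ to a compact box in $(0,\infty)^m$ whose interior contains the $2^{VE(S)}$ *special points*, namely those at which every block is one of the solutions in Lemma 3.

For $j\ne0^s$, node $v0^s$ receives in position $bj$ the positive number

$$\min\Big\{\theta_v,\ \min_{\rho\ne0^s}\Lambda_v(y_{\rho bj})\Big\}.$$

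Along $\pi_v$, these numbers are combined over $b$ by pairwise minima and sums. The result is at most $c_{x_v}$, with equality exactly when all of them equal $\theta_v$. So the right side of (8) holds precisely on

$$K=\{y\text{ in the box}:\ \Lambda(y_{\rho bj})\ge\theta\text{ for every variable block}\}.$$

No special point is the midpoint of a nondegenerate segment contained in $K$. Indeed, near the midpoint each coordinate $\Lambda_v(y_{\rho bj})$ is affine along the segment and attains its minimum at the midpoint. It is therefore constant, which contradicts the local invertibility of $\Lambda$.

Now take an SC-equivalent linear decoder of cost $T$, and remove any tests of constant functions. Consider the paths that output zero and are followed by a set of inputs with nonempty interior. Such a path never takes an equality branch, so there are at most $2^T$ of them. The closure of each input set is a polyhedron defined by at most $T$ inequalities. The union of these polyhedra is closed. It satisfies (5), because the left set in (5) is open and the right set is closed.

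Apply Lemma 4 to this union, with one finite $H$ for the whole box. The input is affine in $y$. Hence $K$ is a union of at most $2^T$ polytopes in $\mathbb R^m$, each defined by at most $T+2m$ inequalities. Every special point is a vertex of one of them, so

$$2^{VE(S)}\le2^T\binom{T+2m}m\le2^T\binom{T+2N}N.$$

Taking logarithms,

$$T+N\log\Big(\frac{3T}N+6\Big)\ge(1-2^{-s})^2B(S). \tag{9}$$

For the sets of Lemma 2, $B(S)/N\to\infty$. Either $T\ge B(S)$, or the logarithmic term in (9) is $o(B(S))$. Thus

$$T\ge\big((1-2^{-s})^2(1-\epsilon/2)-o(1)\big)\kappa N\ell.$$

Since $s$ and $\epsilon$ are arbitrary, the theorem follows. ∎

*Proof of Theorem 1:* We work in the tanh coordinates (6), in which the LLR $\infty$ becomes 1. Let $S$ be 3-rich, take $\theta$ and $z$ from Lemma 3, and let the decoder have cost $T$. The proof has four steps.

**Step 1: A corner of the decision region.** For $v\in S$, the node $v101$ has an SPC descendant. The leftmost descendant of length 2 of that node is again an SPC node. Call it $x_v$.

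Write positions as $v\rho bj$, with $|v|=k$, $|\rho|=3$, $|b|=n-k-4$, and $|j|=1$. The positions with $j=0$ hold variable thresholds $c\in(0,1)^S$ for the nodes $x_v$. For each $b$, the two blocks $000b1$ and $010b1$ hold the same variable vector $\hat y_b$. The other six blocks $\rho b1$ hold $\hat z$. This defines an input $a(y,c)$ that is affine in $(y,c)$, where $y$ has $m\le N$ coordinates.

Node $v101$ receives $\psi_v(\Lambda_v(y_b))$ in position $b1$, where

$$\psi_v(t)=g\big(g(t,\theta_v)^2,\ g(\theta_v,\theta_v)^2\big).$$

The function $\psi_v$ maps $(-1,1)$ into $(0,1)$, and its unique minimum is at $t=-\theta_v$. The second entry received by $x_v$ is

$$G_v(y)=\Phi_v\Big(\big(\psi_v(\Lambda_v(y_b))\big)_b\Big). \tag{10}$$

Here $\Phi_v$ is a composition of the maps (6), and it is strictly increasing in each argument on $(0,1)$. Thus $G=(G_v)_{v\in S}$ is a rational map from $(-1,1)^m$ to $(0,1)^S$ with no poles there. For **positive** $y$, Lemma 4 gives

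$$a(y,c)\in\overline{\mathcal D}\iff G(y)\ge c. \tag{11}$$

**Step 2: The decoder gives a low-degree description.** Fix a closed ball $\mathcal B\subset(0,1)^m$ of positive radius. Let $\mathcal E$ be the set of $(\omega,c,\delta)\in\mathbb R^m\times(0,1)^S\times\mathbb R$ for which some $y\in\mathcal B$ satisfies $G(y)\ge c$ and $\|y-\omega\|^2\le\delta$.

By (11) and the compactness of $\mathcal B$, such a triple lies in $\mathcal E$ if and only if for every $\epsilon>0$ there exist $y\in\mathcal B$, $a'\in(-1,1)^N$, and $r\in\mathbb R^T$ such that

- $\|y-\omega\|^2\le\delta$ and $\|a'-a(y,c)\|^2<\epsilon$;
- on input $a'$, the decoder follows a path with output zero and intermediate results $r$.

The second condition is a finite disjunction over paths. Each path is described by sign conditions of degree at most 2, with a division $r_i=\alpha/\beta$ written as $r_i\beta=\alpha$ and $\beta\ne0$. By Lemma 5, $\mathcal E$ is defined by the signs of finitely many nonzero polynomials of degree at most

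$$\Delta=2^{C_1(2N+T)}.$$

At every boundary point of $\mathcal E$, one of these polynomials vanishes.

**Step 3: A polynomial identity.** For $\lambda\in\mathbb R^S$, put $d(y,\lambda)=\sum_v\lambda_v\nabla G_v(y)$ and

$$\Psi(y,\lambda)=\big(y-d(y,\lambda),\ G(y),\ \|d(y,\lambda)\|^2\big).$$

Let $y$ be interior to $\mathcal B$, let all $\lambda_v$ be positive and small, and set $\omega=y-d(y,\lambda)$. The Hessians of the $G_v$ are bounded on $\mathcal B$. So every $y'\in\mathcal B$ with $G(y')\ge G(y)$ satisfies

$$
\begin{aligned}
0\le\sum_v\lambda_v\big(G_v(y')-G_v(y)\big)&\le\langle y-\omega,\,y'-y\rangle+\tfrac12\|y'-y\|^2\\
&=\tfrac12\big(\|y'-\omega\|^2-\|y-\omega\|^2\big).
\end{aligned}
$$

Hence $\Psi(y,\lambda)$ lies in $\mathcal E$, and it leaves $\mathcal E$ when its last coordinate is decreased. It is therefore a boundary point.

It follows that the product of the polynomials of Step 2, composed with $\Psi$, vanishes on a nonempty open set. Since $\Psi$ is rational, one factor vanishes identically. So there is a nonzero polynomial $Q$ of degree at most $\Delta$ with

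$$Q(\Psi(y,\lambda))=0\qquad\text{for all }y\in(-1,1)^m,\ \lambda\in\mathbb R^S. \tag{12}$$

Unlike (11), this identity holds for $y$ of any signs.

**Step 4: Counting roots.** Let $c_v^*$ be the value of (10) when $\Lambda_v(y_b)=-\theta_v$ for every $b$. Then $G\ge c^*$ on $(-1,1)^m$. Moreover, $G(y)=c^*$ exactly when $\Lambda(y_b)=-\theta$ for every $b$. By Lemma 3, the number of such points is

$$J=2^{E(S)2^{n-k-4}}=2^{B(S)/16}.$$

Choose a point whose distances to these $J$ points are distinct. Then choose a small open neighborhood $\Omega$ of it, and small disjoint closed balls $\mathcal B_1,\dots,\mathcal B_J\subset(-1,1)^m$ centered at the $J$ points. We may assume that, for every $\omega\in\Omega$, the sets $\{\|y-\omega\|^2:y\in\mathcal B_i\}$ are pairwise disjoint.

Near each center, the numbers $\Lambda_v(y_b)$ are local coordinates, and different $G_v$ depend on disjoint sets of them. Hence $G(\mathcal B_i)$ contains $\prod_v[c_v^*,c_v^*+\eta]$ for small $\eta>0$. The compact set $G(\partial\mathcal B_i)$ does not contain $c^*$. So, for small $\eta$ and every $c\in\prod_v(c_v^*,c_v^*+\eta)$, the fiber $G^{-1}(c)$ meets every $\mathcal B_i$ and no $\partial\mathcal B_i$.

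By Sard's theorem, almost every such $c$ is a regular value of $G$. Also, $Q(\omega,c,\cdot)$ is a nonzero polynomial for almost every $(\omega,c)$. Fix $\omega\in\Omega$ and $c$ with both properties.

Let $y_i$ minimize $\|y-\omega\|^2$ on $G^{-1}(c)\cap\mathcal B_i$. The Lagrange multiplier rule gives $y_i-\omega=d(y_i,\lambda^{(i)})$ for some $\lambda^{(i)}\in\mathbb R^S$. By (12), the $J$ distinct numbers $\|y_i-\omega\|^2$ are roots of $Q(\omega,c,\cdot)$. Hence $J\le\Delta$, that is,

$$T\ge\frac{B(S)}{16C_1}-2N. \tag{13}$$

Since $\ell\to\infty$, Lemma 2 with $\epsilon=\frac12$ completes the proof. ∎

The bounds (9) and (13) use only a rich set and the fact that $\mathcal A$ respects the partial order. They therefore apply to recursive decoding of Reed–Muller codes [22] as well.

**Corollary 1 (Reed–Muller codes):** Let $\nu=\min(r,n-r)\to\infty$. For the code $\mathrm{RM}(r,n)$, the least cost of an SC-equivalent arithmetic decoder under the exact rule is $\Theta(N\nu)$. The least cost of an SC-equivalent linear decoder under the min-sum rule is $(1+o(1))N\nu$.

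*Proof:* The information leaves are those with at most $r$ zeros. So a node at depth $n-s$ with exactly $r+1-s$ zeros is an SPC node. Take $k=\lfloor(2-\epsilon)\nu\rfloor$, and let $S$ consist of the words with at most $\nu-2s$ zeros and at most $\nu-2s$ ones. For large $\nu$, this set is $s$-rich and has density $1-o(1)$. The lower bounds follow from (9), (13), and (14) below.

A path from the root leaves the mixed nodes at its $(r+1)$th zero or its $(n-r)$th one. Averaging over uniformly random paths gives $\mathcal L_1\le2(\nu+1)N$, which yields the upper bounds. ∎

## IV. Summary

For polar codes of rate bounded away from zero, reproducing the exact SC estimate on all real inputs takes $\Theta(N\log\log(N/p_e))$ arithmetic operations and sign tests. Under the min-sum rule, SSC makes an asymptotically minimal worst-case number of linear tests, both at fixed error probability and at fixed rate. In these models, no SC-equivalent decoder improves the order of (1) for $P\le N^{1/\mu}$. The proofs do not address the term $N^{1-1/\mu}$, which dominates for much larger $P$, or the expected cost over the channel noise.

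## Appendix: Proofs

*Proof of Lemma 1:* We have $\mathcal L_1=N\sum_{k<n}\sigma_k$, where $\sigma_k$ is the fraction of mixed nodes at depth $k$. Fix $\beta\in(0,\frac12)$. By [4, Lemma 1], there is $\delta>0$ such that only a fraction $O(2^{-\delta k})$ of the nodes at depth $k$ have

$$Z_x\in\big[2^{-2^{\beta k}},\,1-2^{-2^{\beta k}}\big].$$

By (2), both $Z_x$ and $1-Z_x$ at most double at each step. So $x$ is Rate-1 if $Z_x<p_e/N^2$, and Rate-0 if $1-Z_x<1/N^2$. For $k\ge(\ell+1)/\beta$, this gives $\sigma_k=O(2^{-\delta k})$. Hence $\sum_k\sigma_k\le\ell/\beta+O(1)$.

For $k\ge(\log n+1)/\beta$, the same estimate and channel polarization show that a fraction at least $1-I(W)-o(1)$ of the nodes are Rate-0. Hence $\sum_k\sigma_k\le O(\log n)+(I(W)+o(1))\ell/\beta$. Now let $\beta\to\frac12$. ∎

*Proof of Lemma 2:* The proof has three parts.

**Edges of a convex set.** The number of edges leaving an up-set $U\subseteq\{0,1\}^k$ is

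$$\sum_{v\in U}(2\operatorname{wt}(v)-k)\le\tfrac12\sum_{v\in\{0,1\}^k}|2\operatorname{wt}(v)-k|\le2^{k-1}\sqrt k.$$

The same bound holds for a down-set. So a convex set satisfies $2E(S)\ge k|S|-2^k\sqrt k$, that is,

$$B(S)\ge\frac N2\Big(\frac{|S|}{2^k}\,k-\sqrt k\Big). \tag{14}$$

**Finding an SPC descendant.** Put $t=s+8$. Since $\xi\ge n$, we may assume $\xi\ge100t$. We claim that a node $u$ has an SPC descendant of length $2^s$ whenever

$$\zeta_u\le\xi/32<2^h\zeta_u,\qquad h=n-s-t-|u|. \tag{15}$$

Call a node at depth $n-s-t$ *high* if its $\zeta$ exceeds $\xi/32$, and *low* otherwise. Then $u0^h$ is low and $u1^h$ is high. Let $x$ be a deepest node in the subtree of $u$ that has descendants of both kinds. By the partial order, those under $x0$ are low and those under $x1$ are high. By (3), $\zeta_x\le\xi/32+1$. So the node $w=x10\cdots0$ at depth $n-s-t$ satisfies

$$\xi/32<\zeta_w\le\xi/16+2.$$

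The least $i$ with $2^i\zeta_w>\xi$ is therefore 4 or 5.

By (3) and the partial order, a node $w'$ at depth $n-s$ is an SPC node if $\xi/2+s<\zeta_{w'}\le\xi$. If $2^{i-1}\zeta_w>\xi/2+s+t$, then $w'=w1^{i-1}0^{t-i+1}$ meets this condition. Otherwise take $w'=w0^{t-i}1^i$. Along the zeros, $\zeta$ stays above 1, so (3) gives

$$\xi/2+s\le\xi-32t<\zeta_{w'}\le\xi+2s+2t-16\cdot0.4\,(t-5)<\xi.$$

This proves the claim.

**Choice of $S$.** By (3), $\zeta_x\le2^{\operatorname{wt}(x)}\zeta_\emptyset$. Since the rate is bounded away from zero, some information leaf has weight at most $n/2+O(\sqrt n)$. Thus $\log n\le\ell\le n/2+o(n)$.

Put $k=\lfloor(2-\epsilon)\ell\rfloor$ and $h=n-k-2s-t$, which is positive for large $N$. Define

$$S=\big\{v\in\{0,1\}^k:\ \zeta_v\le2^{-s-5}\xi,\quad 2^h\zeta_{v0^s}>\xi\big\}.$$

This is the intersection of a down-set and an up-set, so it is convex. Every $u=v\rho$ with $v\in S$ and $|\rho|=s$ satisfies (15). Hence $S$ is $s$-rich.

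All but an $o(1)$ fraction of the words $v$ have at most $k/2+k^{2/3}$ ones and at most that many zeros. Call these words *balanced*. For them $\log\zeta_v\le(1-\epsilon/2+o(1))\ell$, so the first condition defining $S$ holds.

For the second condition, choose $\beta<\frac12$ with $(1-\beta)(2-\epsilon)\le1-\epsilon/4$. By [19], a fraction $I(W)-o(1)$ of the words have $\zeta_v\ge2^{\beta k}$. For these,

$$h+\log\zeta_{v0^s}\ge n-(1-\epsilon/4)\ell-O(1)>\ell.$$

If $p_e$ is fixed, then $\ell=\log n+o(1)$ and $h=n-o(n)$. By (2), $1-Z_{x0}\ge(1-Z_x)^2$ and $1-Z_{x1}\ge1-Z_x$. Every balanced $v$ then has $\zeta_{v0^s}\ge1-Z_{v0^s}\ge2^{-o(n)}$, and so satisfies the second condition.

In both cases $|S|/2^k\ge\kappa-o(1)$, and (14) completes the proof. ∎

*Proof of Lemma 3:* We undo the stages from last to first. After $i$ stages have been undone, a position belongs to the node given by its first $k-i$ bits. A butterfly of the next stage to be undone has its $f$-output $\phi$ in a left child and its $g$-output $\gamma$ in the right sibling.

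**Min-sum rule.** Choose $\theta>0$ with $\theta_{v'}\ge2^{k+1}\theta_v$ whenever $v$ precedes $v'$ lexicographically. We maintain the following invariant: each position of $S$ that belongs to node $x$ holds a value in $[2^{-i}\theta_v,\theta_v]$, for some $v\in S$ with prefix $x$.

The invariant gives $\gamma\ge4\phi$ at each butterfly. Its positive preimages are $(\phi,\gamma-\phi)$ and $(\gamma-\phi,\phi)$. Both preserve the invariant, since $\gamma/2\le\gamma-\phi\le\gamma$. Their two entries are distinct, so the butterfly is linear and invertible near each. The choices at the $E(S)$ butterflies give $2^{E(S)}$ distinct solutions.

**Exact rule.** Use tanh coordinates. Put $\theta_v=\eta^{m_v}$, where $m_v\ge2^{k+1}m_{v'}>0$ whenever $v$ precedes $v'$, and let $\eta\to0^+$. Start from either $\theta$ or $-\theta$. The invariant is now that each position of $S$ belonging to $x$ holds $\pm(1+o(1))\eta^e$, with $e\in[2^{-i}m_v,m_v]$ for some $v\in S$ with prefix $x$.

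At each butterfly the exponent of $\phi$ is at least four times that of $\gamma$, so $\phi=o(\gamma^2)$. By (6), the preimages are the two orderings of the roots of

$$Y^2-\gamma(1+\phi)Y+\phi.$$

These roots are $(1+o(1))\gamma$ and $(1+o(1))\phi/\gamma$, which preserves the invariant. For small $\eta$ they are real and distinct, lie in $(-1,1)$, and depend smoothly on $(\phi,\gamma)$. They are positive if $\phi$ and $\gamma$ are. There are finitely many branches, so one small $\eta$ works for all of them. ∎

## References

[1] E. Arıkan, "Channel polarization: A method for constructing capacity-achieving codes for symmetric binary-input memoryless channels," *IEEE Trans. Inf. Theory*, 2009.

[2] A. Alamdar-Yazdi and F. R. Kschischang, "A simplified successive-cancellation decoder for polar codes," *IEEE Commun. Lett.*, 2011.

[3] M. Mondelli, S. A. Hashemi, J. Cioffi, and A. Goldsmith, "Sublinear latency for simplified successive cancellation decoding of polar codes," arXiv:1909.04892.

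[4] S. A. Hashemi, M. Mondelli, A. Fazeli, A. Vardy, J. Cioffi, and A. Goldsmith, "Parallelism versus latency in simplified successive-cancellation decoding of polar codes," arXiv:2012.13378.

[5] H.-P. Wang and I. Duursma, "Log-logarithmic time pruned polar coding," arXiv:1905.13340.

[6] G. Sarkis, P. Giard, A. Vardy, C. Thibeault, and W. J. Gross, "Fast polar decoders: Algorithm and implementation," *IEEE J. Sel. Areas Commun.*, 2014.

[7] C. Zhang, B. Yuan, and K. K. Parhi, "Reduced-latency SC polar decoder architectures," arXiv:1111.0704.

[8] R. Seah, M. Rübenacke, and W. J. Gross, "Speculative successive cancellation decoding of polar codes," arXiv:2608.02760.

[9] C. G. Blake and F. R. Kschischang, "On scaling rules for energy of VLSI polar encoders and decoders," arXiv:1602.04034.

[10] Z. Ren, C. Zheng, D. Li, and Y. Zhao, "Successive cancellation decoding for general monotone chain polar codes," arXiv:2509.03128.

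[11] A. C. Yao and R. L. Rivest, "On the polyhedral decision problem," *SIAM J. Comput.*, 1980.

[12] W. Baur and V. Strassen, "The complexity of partial derivatives," *Theoret. Comput. Sci.*, 1983.

[13] M. Ben-Or, "Lower bounds for algebraic computation trees," in *Proc. STOC*, 1983.

[14] J. Draisma, E. Horobeţ, G. Ottaviani, B. Sturmfels, and R. R. Thomas, "The Euclidean distance degree of an algebraic variety," *Found. Comput. Math.*, 2016.

[15] J. Gouveia, P. A. Parrilo, and R. R. Thomas, "Lifts of convex sets and cone factorizations," *Math. Oper. Res.*, 2013.

[16] H. Fawzi and M. Safey El Din, "A lower bound on the positive semidefinite rank of convex bodies," arXiv:1705.06996.

[17] C. Schürch, "A partial order for the synthesized channels of a polar code," in *Proc. ISIT*, 2016.

[18] M. Bardet, V. Dragoi, A. Otmani, and J.-P. Tillich, "Algebraic properties of polar codes from a new polynomial formalism," in *Proc. ISIT*, 2016.

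[19] E. Arıkan and E. Telatar, "On the rate of channel polarization," in *Proc. ISIT*, 2009.

[20] S. Basu, R. Pollack, and M.-F. Roy, "On the combinatorial and algebraic complexity of quantifier elimination," *J. ACM*, 1996.

[21] S. Basu, R. Pollack, and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed. Springer, 2006.

[22] I. Dumer, "Recursive decoding and its performance for low-rate Reed–Muller codes," *IEEE Trans. Inf. Theory*, 2004.
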